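# Restoring Monotonicity Is Cheaper on Average than in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Gergatsouli, Lucier and Tzamos showed that a black-box function $f:\mathbb R^d\to[0,1]$ can be made monotone, at a loss of $\varepsilon$ in expected value, with $O(\log(d/\varepsilon))^d$ queries per input. They also showed that $2^{\Omega(d)}$ queries are needed.

We give an algorithm with the same guarantees that uses only $2^{O(d)}$ queries on an input drawn from the underlying product distribution, for every $\varepsilon\ge 2^{-d}$. For Boolean functions the bound is $16^d$, however small $\varepsilon$ is. We show that exponentially many queries are necessary even on average.

Finally, we prove that no such saving is possible on every input. Any algorithm, adaptive or not, needs $(\log(d/\varepsilon))^{\Omega(d)}$ queries in the worst case. This determines the worst-case complexity up to a constant factor in the exponent.

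## 1 Introduction

"You give a route planner ten more minutes of slack, and it returns a more expensive trip."

The old trip was still available, so the planner has failed to be monotone. Gergatsouli, Lucier and Tzamos [GLT20] asked whether such failures can be repaired without opening up the algorithm. They model the quality of its solution by a function $f:\mathbb R^d\to[0,1]$, with inputs drawn from a known product distribution. A meta-algorithm queries $f$ and reports a corrected quality. The corrected function must be monotone and almost as large as $f$ in expectation. It must also be feasible: the quality reported at $x$ must be attainable at some input below $x$.

Their meta-algorithm searches along each coordinate to depth $O(\log(d/\varepsilon))$, and these depths multiply. The cost is therefore superexponential in $d$ even for constant $\varepsilon$, whereas their lower bound is only exponential. We show that both rates are correct in a sense: the first for the worst input, and the second for a typical input.

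### 1.1 Results

Our main result is the following.

**Theorem 1 (informal).** *Monotonicity can be restored feasibly, with loss $\varepsilon$, using $O(1+\log(1/\varepsilon)/d)^{d+1}$ queries on average over the input distribution. For Boolean functions, $16^d$ queries suffice on average.*

Only the query count is averaged. The corrected function is monotone and feasible everywhere, for every choice of the randomness. The worst-case bound $O(\log(d/\varepsilon))^d$ of [GLT20] is retained for Boolean functions, and for real-valued functions whenever $\varepsilon\ge2^{-2^d}$. For smaller $\varepsilon$, the real-valued algorithm pays one more logarithmic factor in the worst case.

Two changes to the construction of [GLT20] give the saving. We stop each search as soon as its answer is determined, and we give each node of a search tree independent randomness for its recursive call. Each coordinate then multiplies the $L^2$ norm of the cost by at most a constant, by Hardy's inequality.

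The lower bound of [GLT20] uses inputs that are exponentially unlikely, so it says nothing about averages. We extend it.

**Theorem 2 (informal).** *Restoring monotonicity with constant loss requires $2^{\Omega(d)}$ queries on average.*

It is natural to hope that Theorem 1 holds input by input. This is false.

**Theorem 3 (informal).** *Restoring monotonicity with loss $\varepsilon$ requires $(\log(d/\varepsilon))^{\Omega(d)}$ queries in the worst case. For fixed $d$, it requires $\Omega(\log^d(1/\varepsilon))$ queries.*

The table summarizes the results for $\varepsilon\le1/5$.

| | Previous upper bound | Previous lower bound | Now |
|---|---|---|---|
| Average, $\varepsilon\ge2^{-d}$ or Boolean $f$ | $O(\log(d/\varepsilon))^d$ | none | $2^{\Theta(d)}$ |
| Worst case | $O(\log(d/\varepsilon))^d$ | $2^{\Omega(d)}$ | $(\log(d/\varepsilon))^{\Theta(d)}$ |
| Worst case, fixed $d$ | $O(\log^d(1/\varepsilon))$ | $\Omega(1)$ | $\Theta(\log^d(1/\varepsilon))$ |

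We do not optimize the constants in the exponents. We also leave open the average complexity for real-valued functions when $\log(1/\varepsilon)\gg d$.

### 1.2 Related work

The closest work is [GLT20], and we know of no later improvement to its bounds. We borrow its random-pivot construction, its symmetry argument for preserving the expectation, its coordinate-by-coordinate composition, and the shape of its hybrid argument. Early stopping is in the spirit of alpha-beta pruning. Averaging the cost of a local algorithm over its input goes back at least to Yoshida, Yamamoto and Ito [YYI09].

Monotonicity reconstruction was introduced by Ailon et al. [ACCL08] and made local by Saks and Seshadhri [SS10]. Transitive-closure spanners give lower bounds for nonadaptive local filters [BGJ+12, BBG+10], and Awasthi et al. [AJMR12] proved a $2^{\Omega(d)}$ bound for adaptive ones. Those filters must stay close to a monotone input at every point. A meta-algorithm may discard an $\varepsilon$ fraction of the mass, so these bounds do not directly apply.

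Our worst-case instances come from shortest paths in Cayley digraphs of abelian groups. Such paths are studied under the name of minimum distance diagrams (see [SS07]) and in Gomory's group problem [Gom69]. Our generators lie on the moment curve, and the sign condition in Claim 6 is a form of Gale's evenness condition for cyclic polytopes [Gal63].

## 2 Preliminaries

Functions are measurable, $\log$ is to base 2, $\mathbb N$ contains $0$, and $|x|$ is the sum of the coordinates of $x$. Vectors are ordered coordinatewise. Inputs are drawn from a known product distribution $\mathcal D=\mu_1\times\dots\times\mu_d$.

**Meta-algorithms.** A meta-algorithm receives an input $x$, an oracle for $f$, and a random seed that is shared by all inputs. It returns $\mathcal M_f(x)\in[0,1]$.

- It is *feasible* if $\mathcal M_f(x)\le\sup_{y\le x}f(y)$ for all $x$.
- It has *loss* $\varepsilon$ if $\mathbb E[\mathcal M_f(x)]\ge\mathbb E[f(x)]-\varepsilon$ for all $f$. The expectation is over $x\sim\mathcal D$ and the seed.
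- It has *failure probability* $\delta$ if, for each $f$, the function $\mathcal M_f$ is monotone and feasible with probability at least $1-\delta$.

**Evaluation.** Let $q_f(x)$ be the expected number of queries on input $x$, over the seed. The *worst-case complexity* is $\sup_{f,x}q_f(x)$. The *average complexity* is $\sup_f\mathbb E_{x\sim\mathcal D}[q_f(x)]$.

**Discrete domains.** We state lower bounds for the uniform distribution on $(0,1]^d$, but may prove them on a uniform grid $\{0,\dots,m-1\}^d$. Indeed, a function on the grid extends to the cube as $z\mapsto f(\lceil mz\rceil-\mathbf 1)$. Add a uniform $s\in(0,1]^d$ to the seed, and answer the grid input $x$ by running a meta-algorithm for the cube at $(x+s)/m$. This increases neither the loss, nor the failure probability, nor either complexity.

## 3 Monotonicity

**Theorem 1.** *For every product distribution and every $0<\varepsilon\le1/2$, there is a meta-algorithm with loss $\varepsilon$ that is monotone and feasible for every seed and satisfies the following.*

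1. *Its average complexity is $O(1+\log(1/\varepsilon)/d)^{d+1}$. A bound of the same form holds for $q_f(x)$ on all but an $\varepsilon$ fraction of the inputs.*
2. *It never makes more than $O(\log(d/\varepsilon))^{d+1}$ queries.*

*For Boolean functions there is such a meta-algorithm with average complexity at most $16^d$ that never makes more than $O(\log(d/\varepsilon))^d$ queries.*

If $\varepsilon\ge2^{-2^d}$, then $\log(d/\varepsilon)\le2^{d+1}$, so both exponents $d+1$ can be replaced by $d$.

We first build a one-dimensional procedure that operates on random bits. We then compose it over the coordinates, and finally use it once more to search over function values.

### 3.1 Single-dimensional case

Fix a probability measure $\mu$ on $\mathbb R$, a depth $h$, and a cutoff $\eta\ge0$. Suppose that we can compute a bit $b(y,\omega)$ from a point $y$ and a seed $\omega$. Let $\bar b(y)=\mathbb E_\omega[b(y,\omega)]$.

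**Construction of the tree.** Every node has an open interval $I$, and the root has $\mathbb R$. A node is a leaf if its depth is $h$ or if $\mu(I)\le\eta$. Any other node draws a pivot $y\in I$ from $\mu$ conditioned on $I$, and draws *its own independent seed* $\omega$. Its children have intervals $I\cap(-\infty,y)$ and $I\cap(y,\infty)$.

**Description of the walk.** Start at the root. Go left if $b(y,\omega)=1$, and right otherwise. Let $I_0\supset\dots\supset I_s$ be the intervals visited, ending at a leaf, and put $w_l=\mu(I_l)$. The *threshold* is $t=\sup I_s$. It equals the last pivot whose bit was 1, or $+\infty$ if there was none. The output at $x$ is $\mathbb 1[x\ge t]$.

To compute this output, we stop as soon as $x\notin I_l$. The answer is then 1 if $x\ge\sup I_l$, and 0 if $x\le\inf I_l$. Thus the bit at step $l<s$ is computed exactly when $x\in I_l$.

The following claims are proved in Appendix A.

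**Claim 1.** *For a fixed tree, changing bits from 0 to 1 cannot increase $t$.*

**Claim 2.** $\mathbb E[\mu([t,\infty))]\ge\int\bar b\,d\mu-\eta-(3/4)^h$.

**Claim 3.** *For every nonincreasing $\chi:(0,1]\to[0,\infty)$, we have $\mathbb E\sum_{l<s}w_l\,\chi(w_l)\le4\int_0^1\chi$.*

**Claim 4.** *Suppose that computing the bit at $y$ has expected cost $\kappa(y)$. Let $\bar\kappa(x)$ be the expected cost of computing the output at $x$. For every $p\ge2$,*
$$\|\bar\kappa\|_{L^p(\mu)}\le8p\,\|\kappa\|_{L^p(\mu)}.$$

The factor in Claim 4 does not depend on the depth $h$.

### 3.2 Extending to many dimensions

Let $f$ be Boolean, and put $h=\lceil\log_{4/3}(4d/\varepsilon)\rceil$. Define $\mathcal A_0=f$. For $i\ge1$, let $\mathcal A_i(x)$ be the output at $x_i$ of the walk with measure $\mu_i$, cutoff $0$, and bits
$$b(y,\omega)=\mathcal A_{i-1}\big((y,x_{-i});\,\omega\big).$$
A seed for $\mathcal A_i$ is thus a tree whose nodes carry independent seeds for $\mathcal A_{i-1}$.

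We check the following properties by induction on $i$.

- **Monotonicity.** For every seed, $\mathcal A_i$ is monotone in the first $i$ coordinates. It is a threshold function of $x_i$. Raising an earlier coordinate can only raise the bits, so Claim 1 applies.
- **Feasibility.** If $\mathcal A_i(x)=1$, then some pivot $y\le x_i$ has bit 1. Hence $f$ equals 1 somewhere below $x$.
- **Loss.** Applying Claim 2 on every line in direction $i$ gives $\mathbb E[\mathcal A_i]\ge\mathbb E[\mathcal A_{i-1}]-(3/4)^h$.
- **Queries.** At most $h^i$ queries are made. Applying Claim 4 on every line and integrating shows that the expected number of queries, as a function of $x$, has $L^p(\mathcal D)$ norm at most $(8p)^i$.

Taking $\mathcal A_d$ and $p=2$ proves the Boolean part of Theorem 1.

### 3.3 From Boolean to real values

For $\tau\in(0,1)$, let $\mathcal A^\tau$ denote $\mathcal A_d$ applied to $\mathbb 1[f\ge\tau]$. On input $x$, run the walk to its leaf, with $\mu$ uniform on $(-1,0)$, depth $h$, cutoff $\eta=\varepsilon/2$, and bits $b(-\tau,\omega)=\mathcal A^\tau(x;\omega)$. Return
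$$\mathcal M_f(x)=\mu([t,\infty)).$$
This is the last $\tau$ whose bit was 1, or 0 if there was none.

Feasibility follows from that of $\mathcal A^\tau$, and monotonicity follows from Claim 1. At most $h^{d+1}$ queries are made. By Claim 2,
$$\mathbb E[\mathcal M_f]\ge\int_0^1\Pr[f\ge\tau]\,d\tau-\eta-(d+1)(3/4)^h\ge\mathbb E[f]-\varepsilon .$$

Let $q(x,\tau)$ be the expected cost of $\mathcal A^\tau(x)$. Each node has a fresh pivot and a fresh seed. By Hölder's inequality, step $l$ therefore has conditional expected cost at most $w_l^{-1/p}\|q(x,\cdot)\|_{L^p(0,1)}$. Claim 3 with $\chi(w)=\max(w,\eta)^{-1-1/p}$ gives
$$q_f(x)\le4(p+1)\,\eta^{-1/p}\,\|q(x,\cdot)\|_{L^p(0,1)}.$$
Taking the $L^p$ norm in $x$, we obtain $\|q_f\|_p\le\eta^{-1/p}(8p)^{d+1}$.

Choose $p=2+\ln(2/\varepsilon)/d$, so that $\eta^{-1/p}\le e^d$. This bounds the average complexity. By Markov's inequality, $q_f(x)\le\varepsilon^{-1/p}\|q_f\|_p\le e^d\|q_f\|_p$ outside a set of measure $\varepsilon$. This completes the proof of Theorem 1. ∎

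## 4 Lower bounds

Both main lower bounds use the following version of the hybrid argument of [GLT20].

**Lemma 1.** *Let $f$ be a monotone Boolean function on a finite grid. Let $(x,x',Z,H)$ be random and independent of the seed, where $x$ is uniform, $x\le x'$, the set $Z$ is downward closed and contains $x'$, and $H\subseteq Z$. Let $\mathcal E$ be an event, determined by this tuple, on which $f(x)=1$. Obtain $f^0$ from $f$ by setting it to zero on $Z$. Define two events:*

- *$F_1$: the run of $\mathcal M_f$ on $x$ queries some $y\in Z\setminus H$ with $f(y)=1$.*
- *$F_2$: the run of $\mathcal M_{f^0}$ on $x'$ queries some $y\in H$ with $f(y)=1$.*

*If $\mathcal M$ has loss $\varepsilon$ and failure probability $\delta$, then*
$$\varepsilon+3\delta\ge\Pr[\mathcal E]-\Pr[\mathcal E\cap F_1]-\Pr[F_2].$$

*Proof.* Obtain $f^1$ from $f$ by setting it to zero on $Z\setminus H$. Suppose that neither $F_1$ nor $F_2$ occurs, and that $\mathcal M$ fails on neither $f^0$ nor $f^1$. Then
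$$\mathcal M_f(x)=\mathcal M_{f^1}(x)\le\mathcal M_{f^1}(x')=\mathcal M_{f^0}(x')=0 .$$
So $f(x)-\mathcal M_f(x)=1$ with probability at least $\Pr[\mathcal E]-\Pr[\mathcal E\cap F_1]-\Pr[F_2]-2\delta$. This difference is always at least $-1$. Since $f$ is monotone, it is negative only when $\mathcal M$ fails on $f$. Taking expectations proves the lemma. ∎

### 4.1 Average complexity

**Theorem 2.** *For the uniform distribution on $(0,1]^d$, every meta-algorithm with loss and failure probability at most $1/5$ has average complexity $2^{\Omega(d)}$ as $d\to\infty$, even on Boolean functions.*

The idea is to erase a subcube in which $x'$ is not too atypical. The meta-algorithm then cannot afford many queries at $x'$.

*Proof.* Work on $\{0,1\}^d$, identifying points with sets. Let $f(y)=\mathbb 1[|y|\ge0.4d]$, and let $Q$ be the average complexity. Put $\beta=1/200$ and $\gamma=\beta^2$. Independently for each $i$, let $(x_i,x'_i,T_i)$ equal
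$$(1,1,1),\quad(0,1,1),\quad(0,0,1),\quad(0,0,0)$$
with respective probabilities $\frac12$, $\beta$, $\frac12-\beta-\gamma$ and $\gamma$. Set
$$Z=\{y:y\subseteq T\},\qquad H=\{y\in Z:|y\setminus x|\le\beta d/5\},\qquad\mathcal E=\{f(x)=1\}.$$
Then $\Pr[\mathcal E]=1-2^{-\Omega(d)}$.

Given $x$ and the seed, the queries of $\mathcal M_f(x)$ are fixed. Each lies in $Z\setminus H$ with probability at most $(1-2\gamma)^{\beta d/5}$. Hence $\Pr[F_1]\le Q\,2^{-\Omega(d)}$.

Given $T$, $x'$ and the seed, the queries of $\mathcal M_{f^0}(x')$ are fixed. Each element of a query $y$ is missing from $x$ independently, with probability at least $\beta$. If $f(y)=1$, a Chernoff bound shows that $y\in H$ with probability at most $e^{-\beta d/20}=e^{-10\beta^2d}$.

It remains to bound the number of these queries. Let $\rho=2^d\Pr[x'\mid T]$, evaluated at the sampled pair. A coordinatewise calculation gives
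$$\mathbb E[\rho]=\Big(1+\gamma+\frac{(2\beta+\gamma)^2}{1-\gamma}\Big)^d\le e^{6\beta^2d}.$$
Thus $\rho>e^{8\beta^2d}$ with probability at most $e^{-2\beta^2d}$. Since $f^0$ depends only on $T$,
$$\mathbb E\big[q_{f^0}(x')\,\mathbb 1[\rho\le e^{8\beta^2d}]\big]\le e^{8\beta^2d}Q.$$
Therefore $\Pr[F_2]\le(Q+1)e^{-2\beta^2d}$. Lemma 1 now gives $4/5\ge1-(Q+1)2^{-\Omega(d)}$. ∎

### 4.2 Worst-case complexity

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Consider the uniform distribution on $(0,1]^d$, and a meta-algorithm with loss and failure probability at most $\varepsilon\le1/5$. Its worst-case complexity $Q$, even on Boolean functions, satisfies:*

1. *$Q\ge2^{-d-1}\binom{\ell}{d}$, whenever $\ell=\lfloor\log(1/(6\varepsilon))\rfloor\ge d$.*
2. *$Q\ge(\log(d/\varepsilon))^{cd}$, whenever $d/\varepsilon\ge1/c$.*

*Proof of part 1.* For each vector $j$ of positive integers with $|j|\le\ell$, let
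$$C_j=\prod_i\big(1-2^{1-j_i},\,1-2^{-j_i}\big].$$
These $\binom\ell d$ boxes are disjoint. The box $C_j$ has volume $v_j=2^{-|j|}\ge6\varepsilon$, and its upward closure has volume $2^dv_j$.

Let $p_j$ be the probability that, on the zero function and the input $\mathbf 1$, the meta-algorithm queries $C_j$. Take $f=\mathbb 1_{C_j}$, and suppose that $\mathcal M$ fails on neither $f$ nor the zero function. If $C_j$ is not queried, then $\mathcal M_f(\mathbf 1)=0$, so $\mathcal M_f$ vanishes everywhere. In any case it vanishes outside the upward closure of $C_j$. Hence
$$v_j-\varepsilon\le\mathbb E[\mathcal M_f]\le2\varepsilon+p_j2^dv_j.$$
This gives $p_j\ge2^{-d-1}$. Summing over $j$ proves part 1. ∎

Part 1 is of no use for constant $\varepsilon$. For part 2, we construct a monotone function in which a typical $x$ lies below a point $x'$ that looks the same from superexponentially many directions. The main ingredient is a group whose shortest paths have many different shapes.

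Given a homomorphism $\pi:\mathbb Z^k\to G$, call $v\in\mathbb N^k$ a *geodesic* if it minimizes $|v|$ among the vectors of $\mathbb N^k$ with the same image. If $G$ is finite, every geodesic has $|v|<|G|$, since otherwise two partial sums would coincide.

**Lemma 2.** *There is a constant $\alpha>0$ such that the following holds for every sufficiently large $k$. There are an abelian group $G$ with $3k^3|G|\le2^{k^6}$, a surjective homomorphism $\pi:\mathbb Z^k\to G$, a geodesic $u^g$ with image $g$ for each $g\in G$, an assignment of labels to the vectors of $\mathbb N^k$, and a set $G'\subseteq G$ with $|G'|\ge0.995|G|$, such that:*

*(a) Each label is the label of $u^g$ for at most $k^{-\alpha k}|G|$ elements $g\in G'$.*

*(b) If $g\in G'$ and $v$ is a geodesic whose label differs from that of $u^g$, then $v_i+1\le k^{-k}u^g_i$ for some $i$.*

The proof is in Appendix B. We now derive part 2 from it.

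**One block.** Put $m=k^2|G|$ and $\Gamma=\{0,\dots,m-1\}^{2k}$. Define $\sigma:\mathbb Z^{2k}\to\mathbb Z^k$ by $\sigma(z)_i=z_{2i-1}+z_{2i}$, and let $g(z)=-\pi(\sigma z)$. If $z$ is uniform in $\Gamma$, then $g(z)$ is uniform in $G$. Define
$$\phi(z)=|z|+|u^{g(z)}|=\min\{|w|:w\in\mathbb N^{2k},\ w\ge z,\ g(w)=0\}.$$
This function is monotone and integer-valued. On $\Gamma$ it lies between $0$ and $W=3km\le2^{k^6}$.

Draw $z$ uniformly from $\Gamma$, and define its *partner* $z'\in\Gamma$ as follows. If some coordinate of $z$ is at least $m-|G|$, put $z'=z$. Otherwise put $z'=z+\xi$, where $\xi$ is uniform among the vectors of $\mathbb N^{2k}$ with $\sigma\xi=u^{g(z)}$. In both cases $z\le z'$ and $\phi(z')=\phi(z)$.

Call $z'$ *interior* if all its coordinates lie in $[|G|,m-|G|)$. Call the block *good* if $z'$ is interior and $g(z)\in G'$. A block is good with probability at least $0.995-6/k\ge0.99$.

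An interior partner arises only from the second rule, so it has $g(z')=0$. It has two further properties.

- **(P1)** Given an interior $z'$, the element $g(z)$ is uniform in $G$. Indeed, for each $g$, each of the $\prod_i(u^g_i+1)$ vectors $\xi$ gives a valid predecessor $z'-\xi$. Each such pair has probability $m^{-2k}/\prod_i(u^g_i+1)$.
- **(P2)** If $w\le z'$, then $\phi(w)=\phi(z')$ exactly when $\sigma(z'-w)$ is a geodesic. This follows from the formula for $\phi$.

**The hard function.** Use $n=\lfloor d/(2k)\rfloor$ blocks of $2k$ coordinates. The remaining coordinates are ignored and are never changed. Let $\Phi$ be the sum of $\phi$ over the blocks, and put $f=\mathbb 1[\Phi\ge\theta]$, with $\theta$ chosen below.

Draw $x$ uniformly, and obtain $x'$ by taking partners independently in all blocks. Write $x^a$ for block $a$ of $x$. Let $Z=\{y:y\le x'\}$. Let $H$ consist of those $y\in Z$ for which $\sigma(x'^a-y^a)$ and $u^{g(x^a)}$ have the same label in at least $n/4$ good blocks $a$.

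Let $\mathcal E$ be the event that at least $3n/4$ blocks are good and $\theta\le\Phi(x)\le\theta+n/4$.

**Bounding $F_2$.** Given $x'$ and the seed, the queries of $\mathcal M_{f^0}(x')$ are fixed, and the blocks of $x$ are independent. Fix a query $y\in Z$. By (P1) and Lemma 2(a), a block is good and has a matching label with probability at most $k^{-\alpha k}$. A union bound gives
$$\Pr[F_2]\le Q\,2^nk^{-\alpha kn/4}.\tag{1}$$

**Bounding $F_1$.** Given $x$ and the seed, fix a query $y$ of $\mathcal M_f(x)$ with $f(y)=1$. Consider a block $a$ in which the second partner rule applies. The vectors
$$u=u^{g(x^a)},\qquad v=\sigma(x'^a-y^a)=\sigma x^a+u-\sigma y^a$$
are determined by $x$ and $y$. Call the block *narrow* if $v_i+1\le k^{-k}u_i$ for some $i$. Here $\xi_{2i-1}$ is uniform on $u_i+1$ values, and at most $\max(0,v_i+1)$ of them allow $y^a\le x'^a$. So a narrow block has $y^a\le x'^a$ with probability at most $k^{-k}$, independently of the other blocks.

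Suppose that $\mathcal E$ holds and $y\in Z\setminus H$. Since $\Phi(y)\ge\theta\ge\Phi(x')-n/4$, at most $n/4$ blocks have $\phi(y^a)<\phi(x'^a)$. Fewer than $n/4$ good blocks have matching labels. By (P2) and Lemma 2(b), every other good block is narrow, and there are at least $n/4$ of these. Hence
$$\Pr[\mathcal E\cap F_1]\le Q\,k^{-kn/4}.\tag{2}$$

*Proof of part 2.* Put $L=\log(d/\varepsilon)$, which we may assume exceeds a large constant. If $L>d^3$, then $\ell\ge L/2$, and part 1 gives $Q\ge(L/(8d))^d\ge L^{d/2}$.

Otherwise $d$ is large, and we take $k=\lfloor L^{1/20}\rfloor$. Then
$$W\le2^{L^{0.3}}\le2^{d^{0.9}},\qquad n\ge d^{0.8},\qquad kn\ge d/3.$$
By Hoeffding's inequality, at least $3n/4$ blocks are good with probability at least $1-e^{-n/10}$. We choose $\theta$ in one of two ways.

- If $\varepsilon\ge d^{-2}$, then $W=d^{o(1)}$. Take $\theta=\mathbb E[\Phi]-n/8$. Since $\operatorname{Var}\Phi\le nW^2=o(n^2)$, Chebyshev's inequality gives $\Pr[\mathcal E]=1-o(1)$.
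- If $\varepsilon<d^{-2}$, then $W=\varepsilon^{-o(1)}$ and $d<\varepsilon^{-1/2}$. Since $\Phi$ takes at most $dW$ values, some $\theta$ gives $\Pr[\mathcal E]\ge1/(2dW)\ge8\varepsilon$.

In both cases $\Pr[\mathcal E]-4\varepsilon\ge2^{-d}$. Lemma 1, together with (1) and (2), yields
$$2^{-d}\le Q\,2^{n+1}k^{-\alpha d/12}.$$
Thus $Q\ge(k^{\alpha/12}/8)^d\ge L^{cd}$. ∎

## References

- [ACCL08] N. Ailon, B. Chazelle, S. Comandur, D. Liu. Property-preserving data reconstruction. *Algorithmica*, 2008.
- [AJMR12] P. Awasthi, M. Jha, M. Molinaro, S. Raskhodnikova. Limitations of local filters of Lipschitz and monotone functions. ECCC TR12-075, 2012.
- [BBG+10] P. Berman, A. Bhattacharyya, E. Grigorescu, S. Raskhodnikova, D. Woodruff, G. Yaroslavtsev. Steiner transitive-closure spanners of $d$-dimensional posets. arXiv:1011.6100.
- [BGJ+12] A. Bhattacharyya, E. Grigorescu, M. Jha, K. Jung, S. Raskhodnikova, D. Woodruff. Lower bounds for local monotonicity reconstruction from transitive-closure spanners. *SIAM J. Discrete Math.*, 2012.
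- [Gal63] D. Gale. Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* VII, 1963.
- [GLT20] E. Gergatsouli, B. Lucier, C. Tzamos. Black-box methods for restoring monotonicity. ICML 2020; arXiv:2003.09554.
- [Gom69] R. Gomory. Some polyhedra related to combinatorial problems. *Linear Algebra Appl.*, 1969.
- [HLP52] G. Hardy, J. Littlewood, G. Pólya. *Inequalities*. Cambridge University Press, 1952.
- [SS07] P. Sabariego, F. Santos. Triple-loop networks with arbitrarily many minimum distance diagrams. arXiv:0705.3631.
- [SS10] M. Saks, C. Seshadhri. Local monotonicity reconstruction. *SIAM J. Comput.*, 2010.
- [YYI09] Y. Yoshida, M. Yamamoto, H. Ito. An improved constant-time approximation algorithm for maximum matchings. STOC 2009.

## A Missing proofs from Section 3

We first record an estimate. Condition on the walk reaching an internal node $I_l$. Its pivot can be generated as the $U$-quantile of $\mu$ conditioned on $I_l$, with $U$ uniform in $(0,1)$. The two children then have masses at most $Uw_l$ and $(1-U)w_l$, even if $\mu$ has atoms. Since $\mathbb E[\max(U,1-U)]=3/4$,
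$$\mathbb E[w_{l+1}\mid\text{the first }l\text{ steps}]\le\tfrac34w_l.\tag{3}$$

*Proof of Claim 1.* The walks before and after the change agree until they first see different bits, say at pivot $y$. The old walk goes right and ends with $t>y$. The new walk goes left and ends with $t\le y$. ∎

*Proof of Claim 2.* Put
$$Y_l=\mu([\sup I_l,\infty))+\int_{I_l}\bar b\,d\mu .$$
At pivot $y$, a bit 1 increases $Y_l$ by $\int_{z\in I_l,\,z\ge y}(1-\bar b(z))\,d\mu(z)$. A bit 0 decreases it by $\int_{z\in I_l,\,z\le y}\bar b(z)\,d\mu(z)$. The node's seed is fresh, so the bit is 1 with conditional probability $\bar b(y)$. The expected change is therefore $1/w_l$ times
$$\iint_{y\le z}\bar b(y)(1-\bar b(z))\,d\mu\,d\mu-\iint_{z\le y}(1-\bar b(y))\,\bar b(z)\,d\mu\,d\mu,$$
with both variables ranging over $I_l$. This vanishes by symmetry.

Hence $\mathbb E[Y_s]=Y_0=\int\bar b\,d\mu$, while $Y_s\le\mu([t,\infty))+w_s$. Either $w_s\le\eta$ or $s=h$, so (3) gives $\mathbb E[w_s]\le\eta+(3/4)^h$. ∎

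*Proof of Claim 3.* By (3),
$$\mathbb E\sum_{l<s}w_l\,\chi(w_l)\le4\,\mathbb E\sum_{l<s}(w_l-w_{l+1})\chi(w_l).$$
Since $\chi$ is nonincreasing, each summand on the right is at most $\int_{w_{l+1}}^{w_l}\chi$. ∎

*Proof of Claim 4.* Because pivots and seeds are fresh,
$$\bar\kappa(x)=\mathbb E\sum_{l<s}\mathbb 1[x\in I_l]\,\frac1{w_l}\int_{I_l}\kappa\,d\mu .$$
For $\psi\ge0$, let $\psi^*$ be its nonincreasing rearrangement on $(0,1)$, and put $\psi^{**}(w)=\frac1w\int_0^w\psi^*$. This function is nonincreasing, and $\int_I\psi\,d\mu\le\mu(I)\,\psi^{**}(\mu(I))$. Hardy's inequality [HLP52, Theorem 327] states that $\|\psi^{**}\|_r\le\frac r{r-1}\|\psi\|_r$ for $r>1$.

Put $p'=p/(p-1)\le2$. Claim 3, Hölder's inequality and Hardy's inequality give
$$\int\psi\,\bar\kappa\,d\mu\le\mathbb E\sum_{l<s}w_l\,\psi^{**}(w_l)\,\kappa^{**}(w_l)\le4\int_0^1\psi^{**}\kappa^{**}\le4pp'\,\|\psi\|_{p'}\|\kappa\|_p .$$
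The claim follows by duality. ∎

## B Missing proofs from Section 4

This appendix proves Lemma 2. Throughout, $k$ is sufficiently large.

**The group.** Put
$$J=\lfloor k/10^8\rfloor,\qquad B=k^{2k},\qquad D=(k!)^{k^2},\qquad R_j=D^{2(J+1-j)}\quad(1\le j\le J+1).$$
Note that $D$ exceeds every quantity of size $k^{O(k^2)}$. For $j\le J$, define the integers
$$N_{2j-1}=\frac{kR_j}{(2j-1)!},\qquad N_{2j}=\frac{k^2R_j}{(2j)!},$$
and put $N_t=1$ for $2J<t\le k$. Let
$$G=\prod_{t=1}^{2J}\mathbb Z/N_t\mathbb Z,\qquad\pi(v)_t=\sum_{i=1}^k\binom it v_i\bmod N_t .$$
The matrix $\big(\binom it\big)_{1\le t,i\le2J}$ is unitriangular, so $\pi$ is surjective. Also $\log|G|=O(k^5\log k)$, which gives the required size bound. Choose the geodesics $u^g$ arbitrarily.

**Labels.** Rank the coordinates of $v\in\mathbb N^k$ by decreasing value, breaking ties by index. For $j\le J$, the coordinates of ranks $2j-1$ and $2j$ have *level* $j$. Call their indices $a_j<b_j$. All other coordinates have level $J+1$. The *label* of $v$ is this assignment of levels. Write
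$$S_j=\{a_1,b_1,\dots,a_j,b_j\},\qquad P_j(X)=\prod_{i\in S_j}(X-i),\qquad P_0=1.$$
A geodesic is *regular* if, for every $j\le J$, both coordinates of level $j$ are at least $R_j/D=DR_{j+1}$.

**Moments.** Add a coordinate with index 0, and set $v_0=0$ for geodesics. For $z\in\mathbb R^{\{0,\dots,k\}}$ and a polynomial $P$, write $\langle P,z\rangle=\sum_{i=0}^kP(i)z_i$. Let $V_s$ be the space of vectors $z$ with $\langle P,z\rangle=0$ whenever $\deg P<s$.

Let $\Delta_t$ be the coefficient vector of $(X-1)^t$. Then $\langle P,\Delta_t\rangle$ is the $t$-th finite difference of $P$ at 0. So $\Delta_s,\dots,\Delta_k$ is a basis of $V_s$. For $z\in V_s$, the coefficient of $\Delta_s$ equals $\langle P,z\rangle/s!$ for any monic $P$ of degree $s$.

Let $\Lambda$ be the lattice generated by $N_1\Delta_1,\dots,N_k\Delta_k$. Every $z\in\Lambda$ is integral, has coordinate sum zero, and satisfies $\pi(z_1,\dots,z_k)=0$. We use three facts.

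- **Optimality.** If $v$ is a geodesic and $z\in\Lambda$, then $v+z$ is not positive in all coordinates $0,\dots,k$. Otherwise $z_0>0$, and coordinates $1,\dots,k$ of $v+z$ form a shorter vector with the same image.
- **Rounding.** Every point of $\Lambda+V_{2j-1}$ is within $\ell_\infty$ distance $k^22^kR_j$ of $\Lambda$. Indeed, $\|\Delta_t\|_\infty\le2^t$, and $N_t\le k^2R_j$ for $t\ge2j-1$.
- **Extension.** If $|S|=s\le k$, any assignment of values of magnitude at most $A$ outside $S$ extends to some $z\in V_s$ with $\|z\|_\infty\le k^kA$. For $i\in S$, take $z_i=-\sum_{l\notin S}\lambda_i(l)z_l$, where $\lambda_i$ is the Lagrange basis polynomial for $S$.

**Claim 5.** *Let $v$ be a geodesic and $1\le j\le J+1$. If $z\in\Lambda+V_{2j-1}$ and $v+z\ge0$, then at most $2j-2$ entries of $v+z$ exceed $BR_j$.*

*Proof.* Suppose that the entries in a set $S$ of size $2j-1$ exceed $BR_j$. Put $A=k^22^kR_j$. By extension, there is $w\in V_{2j-1}$ that equals $2A$ outside $S$ and has $\|w\|_\infty\le2k^kA$. Since $BR_j\ge(2k^k+2)A$, every entry of $v+z+w$ is at least $2A$. Rounding $z+w$ to $\Lambda$ contradicts optimality. ∎

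Taking $z=0$ shows that, in every geodesic,
$$\text{a coordinate of level }j\text{ is at most }BR_j.\tag{4}$$

**Claim 6.** *Let $v$ be regular and $1\le j\le J$. Then:*

*(i) $P_j(c)>0$ for every $c\in\{0,\dots,k\}\setminus S_j$.*

*(ii) $P_{j-1}(a)\,v_a\le21R_j$ for $a\in\{a_j,b_j\}$.*

*Proof of (i).* We have $P_j(0)>0$, since $P_j$ has even degree and positive roots. Suppose that $P_j(c)<0$. Outside $S_j$, prescribe
$$z_0=2BR_{j+1}|P_j(c)|,\qquad z_c=2BR_{j+1}P_j(0),$$
and zeros elsewhere. Extend this to $z\in V_{2j}$. Since $\langle P_j,z\rangle=0$, in fact $z\in V_{2j+1}$.

We have $\|z\|_\infty\le k^{O(k)}R_{j+1}$, whereas $v\ge DR_{j+1}$ on $S_j$. So $v+z$ is nonnegative and exceeds $BR_{j+1}$ on all of $S_j\cup\{0,c\}$. This contradicts Claim 5 for $j+1$.

*Proof of (ii).* Write $P=P_{j-1}$ and $S=S_{j-1}$, and suppose that $P(a)v_a>21R_j$. For $c\notin S$, let $e^c\in V_{2j-2}$ extend the assignment outside $S$ that is $1/P(c)$ at $c$ and zero elsewhere. Then $\|e^c\|_\infty\le k^k$, and $\langle PF,e^c\rangle=F(c)$ for every polynomial $F$.

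Choose indices $c_1\in[k/3,k/2]$ and $c_2\in[5k/6,k]$ outside $S_j$. Define
$$\begin{aligned}
z^0&=7R_j\,\big(e^0+e^{c_1}+e^{c_2}-3e^a\big),\\
z^1&=kR_j\,\big(e^{c_1}-e^0\big)/c_1,\\
z^2&=k^2R_j\Big(\frac{e^0}{c_1c_2}-\frac{e^{c_1}}{c_1(c_2-c_1)}+\frac{e^{c_2}}{c_2(c_2-c_1)}\Big).
\end{aligned}$$
Pairing these vectors with $P$, $XP$ and $X^2P$ shows that
$$z^0\in V_{2j-1},\qquad z^1\in N_{2j-1}\Delta_{2j-1}+V_{2j},\qquad z^2\in N_{2j}\Delta_{2j}+V_{2j+1}.$$
We can therefore choose $r_1$ and then $r_2$ in $[-\frac12,\frac12]$ so that
$$z=z^0+r_1z^1+r_2z^2\in\Lambda+V_{2j+1}.$$

The coefficients of $e^0$, $e^{c_1}$ and $e^{c_2}$ in $z$ are each at least $(7-\frac32-\frac92)R_j=R_j$. By (i), $P$ is positive outside $S$. So the entries of $v+z$ at $0,c_1,c_2$ are at least $R_j/k^k>BR_{j+1}$. The entry at $a$ is $v_a-21R_j/P(a)>0$. On $S$ we have $v\ge DR_j$, while $\|z\|_\infty\le k^{O(k)}R_j$. All other entries are unchanged.

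Thus $v+z\ge0$ has $2j+1$ entries exceeding $BR_{j+1}$. This again contradicts Claim 5 for $j+1$. ∎

**Claim 7.** *The fraction of $g\in G$ for which $u^g$ is regular and has a given label is at most*
$$\prod_{j=1}^J\frac{484\,(b_j-a_j)}k .$$

*Proof.* We may assume that some regular geodesic has this label. Let $S=S_J$, and let $M$ be the square matrix with entries $\binom it$, for $1\le t\le2J$ and $i\in S$. The Vandermonde formula gives
$$|\det M|=\frac{\prod_{j}a_jb_j\,(b_j-a_j)\,P_{j-1}(a_j)P_{j-1}(b_j)}{\prod_{t\le2J}t!}.$$
Since $M$ is a nonsingular integer matrix with entries at most $2^k$, the entries of $M^{-1}$ have magnitude $k^{O(k^2)}$.

For each geodesic $v=u^g$ being counted, form the integer vector $\nu(v)=\big(\sum_i\binom itv_i\big)_{t\le2J}$. These vectors are distinct, so the unit cubes $\nu(v)+[0,1)^{2J}$ are disjoint.

By (4), the coordinates of $v$ outside $S$ are at most $B$. Every point of the cube of $v$ therefore has the form $M(v_S+e)$ with $\|e\|_\infty\le k^{O(k^2)}$. This error is smaller than $R_j/(2P_{j-1}(i))$ for each $j\le J$ and $i\in\{a_j,b_j\}$.

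By Claim 6(ii), all the cubes lie in the image under $M$ of a single box with side lengths $22R_j/P_{j-1}(i)$. Comparing volumes, their number is at most
$$\frac{\prod_j484\,k^2(b_j-a_j)R_j^2}{\prod_{t\le2J}t!}.$$
Divide by $|G|=\prod_jk^3R_j^2\big/\prod_{t\le2J}t!$ to finish the proof. ∎

*Proof of Lemma 2.* Let $G'$ consist of those $g$ for which $u^g$ is regular and $b_j-a_j=1$ for at least $J/2$ indices $j$.

**Size of $G'$.** First count irregular geodesics. Choose a label, and choose a coordinate that violates regularity. If this coordinate has level $j$, it has at most $R_j/D$ possible values. By (4), the number of irregular geodesics is at most
$$k^{k+1}(2B)^kD^{-1}\prod_{j\le J}R_j^2\le\frac{k^{O(k^2)}}D\,|G|=o(|G|).$$

Next consider regular geodesics. By Claim 6(i), $(c-a_j)(c-b_j)>0$ for every index $c\notin S_j$. Hence $a_j$ and $b_j$ are consecutive elements of $\{1,\dots,k\}\setminus S_{j-1}$.

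Given $S_{j-1}$, the gaps $b-a$ of all such consecutive pairs sum to at most $k$. The gaps of size at least 2 sum to at most $2|S_{j-1}|\le4J$, because each such gap is at most twice the number of elements of $S_{j-1}$ inside it.

Now sum Claim 7 over the labels with more than $J/2$ gaps of size at least 2. First choose the indices $j$ at which these gaps occur, and then sum over the pairs one at a time. The total is at most
$$2^J\,484^J\,(4J/k)^{J/2}\le5^{-J}.$$
Thus $|G'|=(1-o(1))|G|$.

**Property (a).** For a label that occurs in $G'$, Claim 7 gives a fraction of at most $484^Jk^{-J/2}\le k^{-\alpha k}$, with $\alpha=10^{-9}$.

**Property (b).** All labels have the same sum of levels. So if $v$ and $u^g$ have different labels, some coordinate $i$ has level $j\le J$ in $u^g$ and level at least $j+1$ in $v$. By (4) and regularity,
$$v_i+1\le2BR_{j+1}\le k^{-k}DR_{j+1}\le k^{-k}u^g_i .\qquad∎$$
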